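\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\def\ep{\varepsilon}
\def\vt{\vartheta}
\def\phih{\widehat\phi}
\def\beh{\widehat\beta}
\def\muh{\widehat\mu}
\def\fh{\widehat f}
\def\MSE{{\rm MSE}}
\def\mse{\widehat{\rm MSE}}
\def\one{{\bf 1}}
\def\dd{\mathsf d}
\def\cN{\mathcal N}
\def\cL{\mathcal L}
\def\cT{\mathcal T}
\newcommand{\app}[1]{\vspace{0.5cm}\noindent{\bf #1}\ \ \ }

\title{Mean Squared Error Estimation in Heteroscedastic\\ Nested Error Regression Models under Finite Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small area predictors based on the nested error regression model are reported with an estimate of their mean squared error (MSE).
When the distributions are unspecified, the available bias corrections for this estimate rest on fourth moments.
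For the model with variance functions, Sugasawa and Kubokawa (2017) obtained bias $o(m^{-1})$ with $m$ clusters, assuming more than eight moments and common kurtoses.
This article shows that finite variances are enough.
For analytic variance functions and a compact parameter set, we construct a consistent MSE estimator whose bias in a cluster of size $n$ is $o(m^{-\lfloor n/2\rfloor})$ whenever the squared random effects and errors are uniformly integrable.
If the moments of order $r\ge2$ are bounded and the standardized moments of lower order are common, the bias is $O(m^{1-r(\lfloor n/2\rfloor+1)/2})$.
We also prove a lower bound with exponent $1-rn/2$ for all estimators, so that the exponent is optimal for every $r$ when $n\le 2$.
With four moments, the correction leaves the first-order variability of the estimator unchanged.

\ \\
{\it keywords and phrases}:
bias correction;
empirical best linear unbiased predictor;
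heavy tails;
mean squared error;
small area estimation;
Stein's identity;
variance function
\end{abstract}

\section{Introduction}

Small area estimation fits one mixed model to many domains in order to obtain usable estimates in domains with few observations.
The usual estimate is the empirical best linear unbiased predictor (EBLUP), and its precision is measured by the mean squared error (MSE).
Rao and Molina (2015) and Rao and Rao (2026) survey the field.
For unit-level data from $m$ clusters, the basic model is the nested error regression (NER) model of Battese, Harter and Fuller (1988),
$$
y_{ij}=x_{ij}'\beta+v_i+\ep_{ij},\qquad j=1,\ldots,n_i,\quad i=1,\ldots,m .
$$
An MSE estimator is called second-order unbiased when its bias is $o(m^{-1})$.

Under normality, such estimators were derived by Prasad and Rao (1990) and Das, Jiang and Rao (2004), among others.
Lahiri and Rao (1995) and Chen, Lahiri and Rao (2025) treated non-normal area-level models, with more than eight moments for the random effects.
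For the non-normal NER model, Hall and Maiti (2006) obtained bias $O(m^{-2})$ by a moment-matching double bootstrap, which is the best order known to us in this setting.
They take the random effects and the standardized errors to be identically distributed and the ratios of the error variances to be known, and they rely on $\sqrt m$-consistent estimators of fourth moments.
Sugasawa and Kubokawa (2017) introduced the heteroscedastic NER (HNER) model with ${\rm Var}(\ep_{ij})=\sigma^2(z_{ij}'\gamma)$ for an unknown $\gamma$.
Their main result (Theorem 4 of arXiv:1505.07369) gives a second-order unbiased MSE estimator under $8+c$ moments, when the random effects share one kurtosis and the errors share another.

These works expand the MSE in powers of $m^{-1}$ and estimate the coefficient of $m^{-1}$, either analytically or by simulation.
That coefficient contains fourth moments.
It does not exist for heavy-tailed data, and it cannot be estimated consistently when the kurtosis changes freely from cluster to cluster.

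In this paper we avoid the expansion.
For the EBLUP in the HNER model we construct a consistent estimator with
\begin{equation}\label{intro}
E[\mse_i]-\MSE_i=O(m^{1-\nu r/2}),\qquad \nu=\lfloor n_i/2\rfloor+1,
\end{equation}
where $r\ge2$ is the number of bounded moments.
For $r\le3$ no moment beyond the variance has to be shared, and for $r>3$ the standardized moments of order below $r$ are taken to be common.
For $r=2$ we assume uniformly integrable squares, and $O$ becomes $o$.
Thus finite variances, which are needed even to define the best linear unbiased predictor (BLUP), give bias $o(m^{-1})$ if $n_i\ge2$ and $o(m^{-2})$ if $n_i\ge4$.
Three moments give $O(m^{-2})$ for every $n_i\ge2$.
We also show that no estimator can have an exponent below $1-n_ir/2$, so that (\ref{intro}) is optimal for $n_i\le2$.

Some of our regularity conditions are more restrictive than those of Sugasawa and Kubokawa (2017).
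We require an analytic variance function, as in all their examples, while they state their theorem for twice differentiable ones.
We also assume bounded covariates and a known compact parameter set on which the moment equations identify the parameters.

Several known ideas enter the construction.
We use the identity of Stein (1981) in the cumulant form of Barbour (1986); see Fathi, Goldstein, Reinert and Saumard (2022) for the bias of Stein's risk estimate without normality.
A held-out replicate serves as a proxy for the random effect, as in Ignatiadis, Saha, Sun and Muralidharan (2023), and products are decoupled by leaving data out, as in Kline, Saggio and S{\o}lvsten (2020).
The parameters are handled by expanding around a pilot estimate with independent subsamples (Robins, Li, Tchetgen and van der Vaart, 2008; Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026), the pilot being a median as in Nemirovsky and Yudin (1983).
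The new step combines the held-out replicates with Stein's identity so that the error is a product of $\nu$ small factors, one from the random effect and one from each pair of observations.

Section \ref{sec:model} describes the model and the estimation of its parameters.
Section \ref{sec:mse} contains the approximation of the MSE, the estimator and the lower bound.
Section \ref{sec:conc} lists what remains open, and the proofs are collected in the Appendix.

\section{HNER Models under Weak Moment Conditions}\label{sec:model}

\subsection{Model settings}

We reserve $i$ for the cluster to be predicted and write the model as
\begin{equation}\label{model}
y_{kj}=x_{kj}'\beta+v_k+\ep_{kj},\qquad v_k=\tau e_{k0},\quad \ep_{kj}=\sigma_{kj}e_{kj},\quad \sigma_{kj}^2=\sigma^2(z_{kj}'\gamma),
\end{equation}
for $j=1,\ldots,n_k$ and $k=1,\ldots,m$.
Here $\beta\in\mathbb R^p$, $\gamma\in\mathbb R^q$, the function $\sigma^2(\cdot)$ is known, and the $e_{kj}$, $0\le j\le n_k$, are independent with mean zero and variance one.
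They need not be identically distributed.
Let $y_k$ and $X_k$ be the response vector and the design matrix of cluster $k$, let $y$ and $X$ be their stacked versions, and put $N=\sum_kn_k$.
With $\phi=(\gamma,\tau^2)$, the covariance matrices of $y_k$ and $y$ are denoted by $\Sigma_k(\phi)$ and $\Sigma(\phi)$.

Fix an integer $s\ge2$ and a real number $r$ with $s\le r\le s+1$.
We suppose that
$$
\kappa_{v,l}=E[e_{k0}^l],\qquad \kappa_{\ep,l}=E[e_{kj}^l]\quad(j\ge1),\qquad l=3,\ldots,s,
$$
are unknown but do not depend on $k$ or $j$.
For $s=2$ this is no restriction.
Put $\theta=(\beta,\phi)$ and $\vt=(\theta,\kappa)$, where $\kappa$ lists these moments by increasing order.

For $u\in\mathbb R^{n_k}$ with average $\bar u$, let $Q_k(u)=\big(\sum_j(u_j-\bar u)^2z_{kj},\ \sum_ju_j^2\big)\in\mathbb R^{q+1}$.
The mean of $N^{-1}\sum_kQ_k(y_k-X_k\beta)$ is
$$
F(\phi)=\frac1N\sum_{k=1}^m\sum_{j=1}^{n_k}\Big(\sigma_{kj}^2\{(1-2n_k^{-1})z_{kj}+n_k^{-1}\bar z_k\},\ \ \tau^2+\sigma_{kj}^2\Big),
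$$
where $\bar z_k=n_k^{-1}\sum_jz_{kj}$.
We let $m\to\infty$ under the following conditions, in which the sets and constants do not depend on $m$ and $|\cdot|$ is the Euclidean norm.

\vspace{0.3cm}
\noindent{\bf Assumption (A)}
\begin{itemize}
\item[(A1)]
The dimensions $p$ and $q$ are fixed, and $n_k$, $x_{kj}$ and $z_{kj}$ are bounded.
The proportion of clusters with $n_k\ge2$ is bounded away from zero.
\item[(A2)]
The parameter $\vt$ lies in a known compact rectangle $\Theta$ with nonempty interior.
The projection $\Theta_\phi$ of $\Theta$ lies in the interior of a compact rectangle $\cN$ on which $\tau^2>0$.
The function $\sigma^2(\cdot)$ is positive and real analytic near a compact set containing all $z_{kj}'\gamma$ with $\phi\in\cN$.
\item[(A3)]
For some $c>0$, the eigenvalues of $m^{-1}X'X$ are at least $c$, and $|F(\phi_1)-F(\phi_2)|\ge c|\phi_1-\phi_2|$ on $\cN$.
\item[(A4)]
For a constant $C_0$ and a function $\varrho$ with $\varrho(t)\to0$ as $t\to\infty$, we have $E|e_{kj}|^r\le C_0$ and $E[|e_{kj}|^s1_{\{|e_{kj}|>t\}}]\le\varrho(t)$ for all $k$, $j$ and $t>0$.
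\end{itemize}

The functions $\sigma^2(x)=\exp x$ and $\sigma^2(x)=x^2$, the latter away from zero, satisfy (A2).
Condition (A3) says that the moment equations identify the parameters.
The second part of (A4) is automatic if $r>s$.
For $s=r=2$, (A4) holds whenever the $e_{kj}$ follow finitely many fixed laws of unit variance.

We write $\mathcal C_m$ for the class of all models (\ref{model}) allowed by these conditions for the given design.
Order symbols are uniform over $\mathcal C_m$ and over cluster and group indices, and $c$, $C$ are positive constants that may change between occurrences.
Throughout, $h=m^{-1/2}$.
A sequence is called \emph{negligible} if it is of smaller order than every power of $m^{-1}$.

\subsection{Estimation}

Let $\beh_{\rm OLS}=(X'X)^{-1}X'y$ and $S(y)=N^{-1}\sum_kQ_k(y_k-X_k\beh_{\rm OLS})$.
The estimating equations of Sugasawa and Kubokawa (2017) are $F(\phih)=S(y)$.
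They may have no admissible root, so a convention is needed before the MSE is defined.
We set
\begin{equation}\label{est}
\phih=\Phi(S(y)),\qquad \beh=\mathcal B(\phih)y,\qquad \mathcal B(\phi)=\{X'\Sigma(\phi)^{-1}X\}^{-1}X'\Sigma(\phi)^{-1}.
\end{equation}
Here $\Phi:\mathbb R^{q+1}\to\cN$ is any map with the following three properties, uniformly in $m$: it equals $F^{-1}$ within a fixed distance $\delta>0$ of $F(\Theta_\phi)$, its derivatives of each order are bounded, and it is constant outside a fixed ball.

Such a map exists.
By (A3) and the inverse function theorem, $F^{-1}$ is defined and has bounded derivatives within distance $3\delta$ of $F(\Theta_\phi)$ for a small $\delta$, and it can be joined to a constant in the convex set $\cN$ by a smooth cutoff function.
In particular, $\phih$ is the root of the estimating equations whenever there is one in $\Theta_\phi$.

To estimate the MSE we also need estimators of functions $f(\vt)$ that use few clusters and have negligible bias.
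Let $K$ be the smallest odd integer with $K\ge\max(3,\log m)$, and let $G=\lfloor m/K^2\rfloor$.
For each cluster size, divide the range of the covariates $(x_{kj},z_{kj})_{j\le n_k}$ into cubes of side $1/\log K$.
List the clusters $k\ne i$ cube by cube, and deal them in turn into groups $B_1,\ldots,B_G$, with indices taken modulo $G$.
Each group has about $K^2$ clusters.

Let $W_k(u)$ be the vector consisting of $X_k'u$, $Q_k(u)$ and the pairs
$$
\big(u_1^{l-1}u_2,\ u_1^{l-1}(u_1-u_2)\big),\qquad l=3,\ldots,s,
$$
the pairs being zero if $n_k=1$.
It has the same dimension as $\vt$.
For a trial value $t\in\Theta$ with regression part $t_\beta$, put
$$
\overline W_g(t)=\frac Gm\sum_{k\in B_g}W_k(y_k-X_kt_\beta),\qquad w_g(t,\vt)=E[\overline W_g(t)] .
$$
The function $w_g$ is a known polynomial in $t_\beta$, $\beta$, $\tau$, $\sigma_{kj}$ and $\kappa$, so it is defined for every second argument near $\Theta$.
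Set
$$
Z_g(t)=\overline W_g(t)-w_g(t,t),\qquad \zeta_{g,t}(x)=w_g(t,x)-w_g(t,t).
$$
Then $E[Z_g(t)]=\zeta_{g,t}(\vt)$.
Let $\widetilde\vt_g$ be a measurable minimizer of $|Z_g(t)|$ over $\Theta$.

Now fix $g$, and let the pilot $t$ be the coordinatewise median of $\widetilde\vt_{g+K+1},\ldots,\widetilde\vt_{g+2K}$.
For an analytic function $f$, let $\dd f(x)$ be the row of divided differences
$$
\dd_jf(x)=\frac{f(x_1,\ldots,x_j,t_{j+1},\ldots)-f(x_1,\ldots,x_{j-1},t_j,\ldots)}{x_j-t_j},
$$
which is a matrix if $f$ is vector valued.
It satisfies $f(x)-f(t)=\dd f(x)(x-t)$ and $\dd f(t)=\nabla f(t)$.
Starting from $f^{[0]}=f$, define
\begin{equation}\label{fhat}
f^{[l]}(x)=\dd f^{[l-1]}(x)\{\dd\zeta_{g+l,t}(x)\}^{-1}Z_{g+l}(t),\qquad \fh_g=\sum_{l=0}^Kf^{[l]}(t).
\end{equation}
The first two terms of $\fh_g$ form the usual one-step estimator.
The statistic $\fh_g$ depends only on the block $A_g=B_{g+1}\cup\cdots\cup B_{g+2K}$, which has $O(K^3)$ clusters.
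When $f$ depends only on $\theta$, we carry out this construction with $s=2$, that is, without $\kappa$.

\subsection{Large sample properties}

Call $f$ \emph{regular} if it is real on $\Theta$ and is holomorphic and bounded on a complex neighborhood of $\Theta$, where the neighborhood and the bound do not depend on $m$.
By (A2), every polynomial in $\beta$, $\tau$, $\sigma_{i1},\ldots,\sigma_{in_i}$ and $\kappa$ with bounded degree and coefficients is regular.

\begin{thm}\label{thm:par}
Suppose that Assumption {\rm (A)} holds and $f$ is regular.
Then $\fh_g$ is well defined for large $m$, its bias $E[\fh_g]-f(\vt)$ is negligible, and $E|\fh_g-f(\vt)|\to0$.
If the fourth moments of the $e_{kj}$ are bounded and $f$ depends only on $\theta$, then
\begin{equation}\label{lin}
\frac1G\sum_{g=1}^G\fh_g-f(\theta)=\nabla_\beta f(\theta)(\beh_{\rm OLS}-\beta)+\nabla_\phi f(\theta)(\phih-\phi)+o_p(m^{-1/2}).
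\end{equation}
\end{thm}

\section{Prediction and Estimation of Its Risk}\label{sec:mse}

\subsection{Empirical predictor}

The target is $\mu_i=c_i'\beta+v_i$ for a known bounded vector $c_i$.
From now on $n=n_i$, $d=\lfloor n/2\rfloor$ and $\nu=d+1$, and $\one$ is the $n$-vector of ones.
Let $\eta_i=1+\tau^2\sum_j\sigma_{ij}^{-2}$, and let $\lambda_i(\phi)$ have entries $\tau^2\sigma_{ij}^{-2}/\eta_i$.
The BLUP $c_i'\beta+\lambda_i(\phi)'(y_i-X_i\beta)$ has MSE $R_{1i}(\phi)=\tau^2/\eta_i$.
The EBLUP and its MSE are
$$
\muh_i=c_i'\beh+\lambda_i(\phih)'(y_i-X_i\beh),\qquad \MSE_i=E[(\muh_i-\mu_i)^2].
$$
As a function of the data, $\muh_i$ is almost linear over distances that are small compared with $\sqrt m$.

\begin{lem}\label{lem:der}
Under Assumption {\rm (A)}, for each $l\ge1$ the $l$-th derivative of $y\mapsto\muh_i$, regarded as a multilinear form on $\mathbb R^N$, has norm at most $C_lh^{l-1}$ at every $y$.
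\end{lem}

Under the moment condition of Sugasawa and Kubokawa (2017), the convention in (\ref{est}) has no effect at second order.
More precisely, suppose that the moments of some order above six are bounded.
Then replacing $\phih$ by any $\cN$-valued estimator that equals the root whenever there is one in $\cN$ changes $\MSE_i$ by $o(m^{-1})$; see Appendix A3.

\subsection{Higher-order approximation to MSE}

Hold the other clusters fixed, and let $\psi(u)$ be the value of $\muh_i$ when $y_i=u$.
We separate its linear part by writing
$$
\ell=\nabla\psi(0),\qquad \psi_0(u)=\psi(0)+\ell'u,\qquad \omega=\psi-\psi_0 .
$$
Given the other clusters, the MSE of the predictor $\psi_0(y_i)$ is exactly
$$
U_1(\vt)=\{\psi(0)+(X_i'\ell-c_i)'\beta\}^2+(1-\one'\ell)^2\tau^2+\sum_{j=1}^n\ell_j^2\sigma_{ij}^2 .
$$
Therefore
\begin{equation}\label{decomp}
\MSE_i=E[U_1(\vt)]+E\big[\omega(y_i)\{\psi(y_i)+\psi_0(y_i)-2c_i'\beta\}\big]-2E[v_i\omega(y_i)].
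\end{equation}
Only the last term involves the unobserved $v_i$.
If $\omega$ did not depend on its $j$-th argument, we could replace $v_i$ there by $y_{ij}-x_{ij}'\beta$.
We therefore approximate $\omega$ by functions that each miss one argument.

Put $\xi_j=x_{ij}'\beta+\ep_{ij}$ and $\mathsf m_j(t)=\sum_{l=0}^sE[\xi_j^l]t^l/l!$.
For $a=1,\ldots,d$, let $D_a(t_1,t_2)$ be the Taylor polynomial of total degree $s$ at the origin of
$$
\frac{\mathsf m_{2a-1}(t_1)\,\mathsf m_{2a}(t_2)}{\mathsf m_{2a}(t_1+t_2)} .
$$
Write $\partial_j=\partial/\partial u_j$ and $\partial_+=\partial_1+\cdots+\partial_n$.
Let $\Pi_a\omega(u)$ be the value of $D_a(\partial_{2a-1},\partial_{2a})\omega$ at the point obtained from $u$ by replacing $u_{2a-1}$ with $u_{2a}$.
It does not depend on $u_{2a-1}$.
For example, if $s=2$ and $\Delta=(x_{i1}-x_{i2})'\beta$, then
$$
\Pi_1\omega(u)=\Big[\omega+\Delta\,\partial_1\omega+\tfrac12(\Delta^2+\sigma_{i1}^2-\sigma_{i2}^2)\partial_1^2\omega-\sigma_{i2}^2\,\partial_1\partial_2\omega\Big](u_2,u_2,u_3,\ldots,u_n).
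$$
Set $\omega_0=\omega$ and $\omega_a=(I-\Pi_a)\omega_{a-1}$, and let $\chi_l$ be the $l$-th cumulant of $v_i$.
Our substitute for $v_i\omega(y_i)$ is
\begin{equation}\label{T}
\cT\omega=\sum_{a=1}^d(y_{i,2a-1}-x_{i,2a-1}'\beta)\,\Pi_a\omega_{a-1}(y_i)+\sum_{l=1}^{s-1}\frac{\chi_{l+1}}{l!}\,\partial_+^l\omega_d(y_i).
\end{equation}
Define
$$
U_2(\vt)=\omega(y_i)\{\psi(y_i)+\psi_0(y_i)-2c_i'\beta\}-2\cT\omega,\qquad U(\vt)=U_1(\vt)+U_2(\vt).
$$

\begin{thm}\label{thm:mse}
Under Assumption {\rm (A)},
$$
\MSE_i=E[U(\vt)]+O(m^{1-\nu r/2}).
$$
If $r=s$, the remainder is $o(m^{1-\nu r/2})$.
\end{thm}

\subsection{Estimator of the MSE}

Multiplying out the terms of $U_1$ and $U_2$ separately gives
$$
U(\vt)=\sum_\alpha f_\alpha(\vt)V_\alpha(y),
$$
where the number of terms is bounded, the $f_\alpha$ are regular, and the statistics $V_\alpha$ contain no unknown parameter.
The $f_\alpha$ coming from $U_1$ depend only on $\theta$.

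Substituting estimates for the $f_\alpha$ would create a bias, because they are correlated with the $V_\alpha$.
To remove it, let $P_gV$ denote the statistic $V$ recomputed with the responses in the block $A_g$ set to zero.
Then $P_gV$ is independent of $\fh_{\alpha,g}$, the estimator (\ref{fhat}) of $f_\alpha(\vt)$.
The difference $(I-P_g)V$ is small, and it can be treated in the same way with another block.
Let $L=\nu(s+1)+2$ and $g(l)=g+2K(l-1)$, so that $A_{g(1)},\ldots,A_{g(L)}$ are disjoint for large $m$.
We propose
\begin{equation}\label{mseest}
\mse_i=\frac1G\sum_{g=1}^G\sum_{l=1}^L\sum_\alpha\fh_{\alpha,g(l)}\cdot(I-P_{g(1)})\cdots(I-P_{g(l-1)})P_{g(l)}V_\alpha .
\end{equation}
This estimator depends on $s$, but not on $r$, $C_0$ or $\varrho$.
The following is our main result.

\begin{thm}\label{thm:main}
Under Assumption {\rm (A)}, with $\nu=\lfloor n_i/2\rfloor+1$, the following statements hold.
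\begin{itemize}
\item[\rm (i)] $E[\mse_i]-\MSE_i=O(m^{1-\nu r/2})$, and this bias is $o(m^{1-\nu r/2})$ if $r=s$.
\item[\rm (ii)] $E|\mse_i-\MSE_i|\to0$.
\item[\rm (iii)] If the fourth moments of the $e_{kj}$ are bounded, then $\mse_i=R_{1i}(\phih)+o_p(m^{-1/2})$.
\end{itemize}
\end{thm}

The estimator of Sugasawa and Kubokawa (2017) equals $R_{1i}(\phih)+O_p(m^{-1})$.
By (iii), the two estimators agree to first order where both apply.
Taking $s=2$ in (i) gives a statement with no condition on the shapes of the distributions.

\begin{cor}\label{cor}
Let $s=2$ and assume {\rm (A1)--(A3)}.
If the $e_{kj}^2$ are uniformly integrable, the bias of $\mse_i$ is $o(m^{-\lfloor n_i/2\rfloor})$, so that $\mse_i$ is second-order unbiased whenever $n_i\ge2$.
If the $E|e_{kj}|^3$ are bounded and $n_i\ge2$, the bias is $O(m^{-2})$.
\end{cor}

Larger values of $s$ are available when the random effects are identically distributed and so are the standardized errors.
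With eight moments, for instance, the choice $s=r=8$ gives bias $o(m^{-3})$ for $n_i=1$ and $o(m^{-7})$ for $n_i\ge2$.

\subsection{Lower bound for the bias}

We finally ask how small the bias of an arbitrary estimator can be.

\begin{thm}\label{thm:low}
Assume {\rm (A1)--(A3)}, let $n_i=n$ be fixed, and suppose that $\Theta$ contains a point at which $\kappa$ consists of the standard normal moments (no condition if $s=2$).
Put $\delta_m=1$ if $r>s$, and let $\delta_m$ be any positive sequence tending to zero if $r=s$.
Then $C_0$, $\varrho$ and $c>0$ can be chosen so that, for all large $m$,
$$
\inf_{T}\ \sup_{\mathcal C_m}\big|E[T]-\MSE_i\big|\ \ge\ c\,\delta_m\,m^{1-nr/2},
$$
where the infimum is over all statistics $T(y)$ that are integrable on $\mathcal C_m$.
\end{thm}

For $n\le2$ we have $\nu=n$, and Theorems \ref{thm:main} and \ref{thm:low} match.
When $r>s$, the smallest uniform bias is then of exact order $m^{1-nr/2}$.
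When $r=s$, the $o$ in Theorem \ref{thm:main} cannot be replaced by a rate that is valid for every $\varrho$.
In particular, second-order unbiasedness is exactly what finite variances permit in a cluster of size two.
The case $n=1$, $s=3$, $r=4$ shows that a cluster of size one needs more than bounded fourth moments for this property.

\section{Concluding Remarks}\label{sec:conc}

Fourth moments appear in the expansion of the MSE, but they are not needed to estimate the MSE with small bias.
The replicates within a cluster carry the required information, and each further pair of them improves our bound on the bias by a factor $m^{-r/2}$.

For $n_i\ge3$ we have not determined the optimal exponent: our upper bound has $\lfloor n_i/2\rfloor+1$ where the lower bound has $n_i$.
We have also not studied variance functions with only finitely many derivatives.
The estimator (\ref{mseest}) is not guaranteed to be positive, and its tuning constants were chosen for the proofs and require a large $m$.
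Our results are asymptotic, and we make no claim about its performance with a few dozen clusters.

\vspace{1cm}
\begin{center}
{\bf Appendix}
\end{center}

We write $H=X(X'X)^{-1}X'$ and $M=I-H$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.
Each coordinate of $S(y)$ has the form $N^{-1}y'M\mathsf AMy$, where $\mathsf A$ is symmetric and block diagonal with bounded norm.
For the last coordinate, $\mathsf A=I$.
By (A1)--(A3), the rows of $H$ have norm $O(h)$, and the entries of $\mathcal B(\phi)$ and of each of its derivatives are $O(m^{-1})$ on $\cN$.

\app{A1. Bounds for $\phih$ and $\beh$.}
Let $y^*$ be obtained from $y$ by setting to zero a nonrandom, possibly empty, set of $O(K^3)$ clusters.
We show that
\begin{equation}\label{cons}
E|S(y^*)-F(\phi)|\to0,\qquad \|\phih(y^*)-\phi\|_2\to0,\qquad \|\beh(y^*)-\beta\|_2=O(h),
\end{equation}
and that the second quantity is $O(h)$ under bounded fourth moments.

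The vector $u^*=y^*-X\beta$ has independent clusters, $|Eu^*|^2=O(K^3)$ and $My^*=Mu^*$.
Each coordinate of $S(y^*)-N^{-1}\sum_kQ_k(u_k^*)$ is at most $Ch^2(|Hu^*|^2+|H\mathsf Au^*|^2)$ in absolute value.
The matrices $H$ and $H\mathsf A$ have bounded rank and norm.
Hence this bound is $O(K^3/m)$ in $L^{r'/2}$ whenever the moments of order $r'\ge2$ are bounded, by Rosenthal's inequality.

The average $N^{-1}\sum_kQ_k(u_k^*)$ has mean $F(\phi)+O(K^3/m)$, and its terms are independent and uniformly integrable.
Its deviation from the mean therefore tends to zero in $L^1$, and it is $O(h)$ in $L^{r'/2}$ if $r'\ge4$.
Since $\Phi$ is bounded and Lipschitz with $\Phi(F(\phi))=\phi$, the claims on $S$ and $\phih$ follow.
Under bounded fourth moments we also obtain
\begin{equation}\label{philin}
\phih-\phi=\{\nabla F(\phi)\}^{-1}\Big\{\frac1N\sum_kQ_k(y_k-X_k\beta)-F(\phi)\Big\}+o_p(h).
\end{equation}

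Finally, $|\beh(y^*)-\beta|\le\sup_{\phi_1\in\cN}|\mathcal B(\phi_1)u^*|$.
By Sobolev's inequality, the square of this supremum is at most a constant times the integral over $\cN$ of the squared derivatives of $\mathcal B(\phi_1)u^*$ of orders $0,\ldots,q+1$.
Each derivative has mean $O(K^3/m)$ and variance $O(m^{-1})$, which proves the last claim.

\app{A2. Proof of Theorem \ref{thm:par}.}
{\it Step 1: identification within a group.}
Each cube gives each group a share $1/G$ of its clusters, up to one cluster.
There are $o(K^2)$ cubes, and their diameters tend to zero.
So for a bounded Lipschitz function of the covariates of a cluster, the averages $(G/m)\sum_{k\in B_g}$ and $m^{-1}\sum_{k=1}^m$ differ by $o(1)$.

It follows that the first block of $\zeta_{g,t}(x)$ is $\{m^{-1}X'X+o(1)\}(x_\beta-t_\beta)$.
Applying the same fact to derivatives in $\phi$, the block belonging to $Q_k$ is
$$
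(N/m)\{F(x_\phi)-F(t_\phi)\}+o(|x_\phi-t_\phi|)+O(|x_\beta-t_\beta|^2),
$$
where $o$ refers to $m\to\infty$.
For $u=y_k-X_k\beta$ and $n_k\ge2$,
$$
E[u_1^{l-1}u_2]=\tau^l\kappa_{v,l}+\cdots,\qquad E[u_1^{l-1}(u_1-u_2)]=\sigma_{k1}^l\kappa_{\ep,l}+\cdots,
$$
where the dots involve only moments of order below $l$.
Thus each remaining coordinate of $\zeta_{g,t}(x)$ is the corresponding coordinate of $x-t$ times a factor bounded away from zero, plus a term bounded by a multiple of the preceding coordinates of $x-t$.
By (A3) and induction over the blocks, for large $m$,
\begin{equation}\label{ident}
|\zeta_{g,t}(x)|\ge c|x-t|,\qquad x,t\in\Theta .
\end{equation}

Hence $J_g(t)=\nabla\zeta_{g,t}(t)$ has a bounded inverse, first for interior $t$ and then for all $t\in\Theta$ by continuity.
Also $\dd\zeta_{g,t}(x)=J_g(t)+O(|x-t|)$.
So there is a closed complex polydisc $\mathbb D$ with center $t$ and fixed radius near which $f$ and $(\dd\zeta_{g,t})^{-1}$ are holomorphic and bounded.
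In particular, (\ref{fhat}) is well defined.

{\it Step 2: the pilot.}
The difference $Z_g(t)-\zeta_{g,t}(\vt)$ is a polynomial in $t_\beta$.
Its coefficients are centered averages of independent polynomials of degree at most $s$ in the $y_k$.
Let $\Gamma_g$ be the sum of their norms.
By (A4), $E\Gamma_g\le\epsilon_m^2$ for a sequence $\epsilon_m\to0$.
From (\ref{ident}) and $|Z_g(\widetilde\vt_g)|\le|Z_g(\vt)|\le C\Gamma_g$ we get $|\widetilde\vt_g-\vt|\le C\Gamma_g$.

Let $t$ now be the pilot and put $D=|t-\vt|$.
If $D>\epsilon_m$, then more than half of its $K$ groups have $\Gamma_g>c\epsilon_m$.
By Markov's inequality and independence,
\begin{equation}\label{bad}
P(D>\epsilon_m)\le 2^K(C\epsilon_m)^{K/2}.
\end{equation}
Since $K\ge\log m$, this probability is negligible even after multiplication by $C^K$.

{\it Step 3: bias and consistency.}
The maximum principle gives $\sup_{\mathbb D}|\dd f^{[l-1]}|\le C\sup_{\mathbb D}|f^{[l-1]}|$, with $C$ independent of $l$.
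Therefore
\begin{equation}\label{prod}
\sup_{\mathbb D}|f^{[l]}|\le C^{l+1}\prod_{j=1}^l(D+\Gamma_{g+j}),
\end{equation}
and the factors are independent given $t$.
Thus $E(|\fh_g|\mid t)\le C^K$, and the event $D>\epsilon_m$ contributes a negligible amount by (\ref{bad}).

On the complementary event we have $\vt\in\mathbb D$, and (\ref{prod}) gives $E(|\fh_g-f(\vt)|\mid t)\le C\epsilon_m$.
This proves consistency.
Moreover, given $t$, the vector $Z_{g+l}(t)$ is independent of $f^{[l-1]}$ and has mean $\dd\zeta_{g+l,t}(\vt)(\vt-t)$.
Hence
$$
E[f^{[l]}(\vt)\mid t]=E[f^{[l-1]}(\vt)-f^{[l-1]}(t)\mid t].
$$
Summing over $l=1,\ldots,K$ yields $E[\fh_g\mid t]-f(\vt)=E[f^{[K]}(t)-f^{[K]}(\vt)\mid t]$.
By (\ref{prod}) this is $O\{(C\epsilon_m)^K\}$, which is negligible.

{\it Step 4: proof of (\ref{lin}).}
Here the construction uses $s=2$, so $\|\Gamma_g\|_2=O(K^{-1})$.
In each coordinate, at least $(K+1)/2$ of the group estimators are as far from the true value as their median.
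Hence $D^4\le CK^{-2}\sum_{j\ne j'}\Gamma_j^2\Gamma_{j'}^2$, the sum being over the pilot groups, and $ED^4=O(K^{-4})$.

We have $Z_{g+1}(t)=J_{g+1}(t)(\theta-t)+Z_{g+1}(\theta)+O(D^2+D\Gamma_{g+1})$, so that
$$
f(t)+f^{[1]}(t)=f(\theta)+\nabla f(\theta)J_{g+1}(\theta)^{-1}Z_{g+1}(\theta)+O(D^2+D\Gamma_{g+1}).
$$
By (\ref{prod}), the conditional $L^2$ norm of $\sum_{l\ge2}f^{[l]}(t)$ is at most $C(D+K^{-1})^2$ when $D\le\epsilon_m$, and at most $C^K$ otherwise.
Consequently
$$
\fh_g=f(\theta)+\nabla f(\theta)J_{g+1}(\theta)^{-1}Z_{g+1}(\theta)+\mathsf r_g,\qquad \|\mathsf r_g\|_2=O(K^{-2}).
$$
The mean of $\mathsf r_g$ is negligible by Step 3, and remainders with disjoint blocks are independent.
Their average therefore has second moment $O(K^{-3}G^{-1})=o(m^{-1})$.

By Step 1, $J_g(\theta)={\rm diag}\{m^{-1}X'X,\ (N/m)\nabla F(\phi)\}+o(1)$.
The $Z_g(\theta)$ are independent and centered with variance $O(G/m)$, so dropping the nonrandom $o(1)$ changes the average by $o_p(h)$.
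Their average omits only cluster $i$.
Comparison with (\ref{philin}) gives (\ref{lin}). \qed

\app{A3. Proof of Lemma \ref{lem:der} and related bounds.}
Define $b(\phi)\in\mathbb R^N$ by
$$
b(\phi)'y=\lambda_i(\phi)'y_i+\{c_i-X_i'\lambda_i(\phi)\}'\mathcal B(\phi)y .
$$
Then $\muh_i=b(\phih)'y$ and $b(\phi)'X=c_i'$.
The $i$-th block of $b$ is $\lambda_i+O(h^2)$, the other blocks are $O(h^2)$, and these relations may be differentiated in $\phi$.
So $b$ and its derivatives have bounded Euclidean norm.

We can write $S(y)=\mathcal Q(hMy)$, where $\mathcal Q$ is a vector of quadratic forms of bounded norm whose last coordinate is $(m/N)|w|^2$.
Hence
$$
\muh_i=c_i'\beh_{\rm OLS}+h^{-1}\Upsilon(hMy),\qquad \Upsilon(w)=b(\Phi(\mathcal Q(w)))'w .
$$
Outside a fixed ball, $\Upsilon$ is linear with bounded norm.
On any fixed ball its derivatives are bounded by the chain rule.
The term $c_i'\beh_{\rm OLS}$ is linear in $y$ with norm $O(h)$.
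This proves the lemma. \qed

\medskip
Let $Y=1+|y_i|+h|y|$, and let $\nabla_i$ denote differentiation in $y_i$.
The quantity $b(\phi)'y$ and its derivatives in $\phi$ are $O(Y)$, and so is the $i$-th block of $M\mathsf AMy$.
Thus $|\nabla_i\phih|\le Ch^2Y$ and $|\nabla_i^2\phih|\le Ch^2Y^2$.
The chain rule now gives
\begin{equation}\label{local}
|\nabla_i\muh_i-\lambda_i(\phih)|\le Ch^2Y^2,\qquad |\nabla_i^2\muh_i|\le Ch^2Y^3 .
\end{equation}

For the remark following Lemma \ref{lem:der}, let the moments of order $r'>6$ be bounded and put $u=y-X\beta$.
Under either convention the prediction error is at most $C(|v_i|+|u_i|+h|u|)$, which is bounded in $L^{r'}$.
The two predictors agree unless $|S(y)-F(\phi)|\ge\delta$, an event of probability $O(m^{-r'/4})$ by A1.
By H\"older's inequality, the two MSEs differ by $O(m^{-(r'-2)/4})=o(m^{-1})$.

\app{A4. Proof of Theorem \ref{thm:mse}.}
Put
$$
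\rho_m=h^s\sup E\big[(1+|e|)^s\min\{1,h(1+|e|)\}\big],
$$
where the supremum is over the laws allowed by (A4).
Since $\min(1,x)\le x^{r-s}$, we have $\rho_m=O(h^r)$.
Uniform integrability gives $\rho_m=o(h^s)$.
In view of (\ref{decomp}), it suffices to prove
\begin{equation}\label{key}
\big|E[v_i\omega(y_i)-\cT\omega]\big|\le Cm\rho_m^{\,d+1}
\end{equation}
conditionally on the other clusters, with a nonrandom $C$.
By Lemma \ref{lem:der}, the derivatives of $\omega$ of order $l\ge1$ are bounded by $C_lh^{l-1}$.
In particular $\omega$ grows at most linearly, and differentiation under the expectations below is justified.

{\it Step 1: the exact terms.}
We have $\omega=\sum_{a=1}^d\Pi_a\omega_{a-1}+\omega_d$.
The variable $\Pi_a\omega_{a-1}(y_i)$ is independent of $\ep_{i,2a-1}$, so the $a$-th term of the first sum in (\ref{T}) has mean $E[v_i\Pi_a\omega_{a-1}(y_i)]$.
Since $y_i=v_i\one+\xi$, the expectation in (\ref{key}) equals
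$$
\cL_0\bar\omega:=E\Big[v_i\bar\omega(v_i)-\sum_{l=1}^{s-1}\frac{\chi_{l+1}}{l!}\bar\omega^{(l)}(v_i)\Big],\qquad\text{where }\ \bar\omega(t)=E[\omega_d(t\one+\xi)].
$$

{\it Step 2: each pair contributes a factor $\rho_m$.}
For a function $\varphi$ of two variables, let
$$
\cL_a\varphi=E[\varphi(\xi_{2a-1},\xi_{2a})]-E\big[\{D_a(\partial_1,\partial_2)\varphi\}(\xi_{2a},\xi_{2a})\big].
$$
If $\varphi$ is a polynomial of total degree at most $s$, the two terms are the values at the origin of
$$
\mathsf m_{2a-1}(\partial_1)\mathsf m_{2a}(\partial_2)\varphi\qquad\text{and}\qquad \mathsf m_{2a}(\partial_1+\partial_2)D_a(\partial_1,\partial_2)\varphi .
$$
These are equal by the definition of $D_a$, so $\cL_a\varphi=0$.

Suppose next that $|\nabla^s\varphi|\le\Lambda h^s$ and $|\nabla^{s+1}\varphi|\le\Lambda h^{s+1}$.
Let $\varphi^*$ be $\varphi$ minus its Taylor polynomial of degree $s$ at the origin.
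Then $|\nabla^s\varphi^*(x)|\le2\Lambda h^s\min(1,h|x|)$, and integration gives
$$
|\nabla^l\varphi^*(x)|\le C\Lambda h^s|x|^{s-l}\min(1,h|x|),\qquad 0\le l\le s .
$$
The coefficients of $D_a$ are bounded, and $|\xi_j|\le C(1+|e_{ij}|)$.
Hence
\begin{equation}\label{pair}
|\cL_a\varphi|=|\cL_a\varphi^*|\le C\Lambda\rho_m .
\end{equation}

Let $\varphi_0(t,u)=\omega(t\one+u)$, and obtain $\varphi_a$ from $\varphi_{a-1}$ by applying $\cL_a$ in the variables $(u_{2a-1},u_{2a})$.
By (\ref{pair}) and induction, each derivative of $\varphi_a$ of order $l\ge1$ in its remaining variables is $O(\rho_m^ah^{l-1})$.
The operators $\Pi_a$ act on disjoint pairs of variables and commute with translation along $\one$, and the $\xi_j$ are independent.
Therefore $\bar\omega(t)=\varphi_d(t)$ if $n$ is even, and $\bar\omega(t)=E[\varphi_d(t,\xi_n)]$ if $n$ is odd.
In both cases
\begin{equation}\label{baromega}
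|\bar\omega^{(l)}(t)|\le C_l\,\rho_m^d\,h^{l-1},\qquad l\ge1 .
\end{equation}

{\it Step 3: the random effect contributes one more factor.}
The relation $E[v_i^{j+1}]=\sum_{l=1}^j\binom jl\chi_{l+1}E[v_i^{j-l}]$ between moments and cumulants shows that $\cL_0$ vanishes on polynomials of degree at most $s-1$.
Let $\bar\omega_*$ be $\bar\omega$ minus its Taylor polynomial of degree $s-1$.
Using (\ref{baromega}) with $l=s-1$ and $l=s$, we get
$$
|\bar\omega_*^{(l)}(t)|\le C\rho_m^d\,h^{s-2}|t|^{s-1-l}\min(1,h|t|),\qquad 0\le l\le s-1 .
$$
Thus $|\cL_0\bar\omega|=|\cL_0\bar\omega_*|\le Ch^{-2}\rho_m^{d+1}$, which is (\ref{key}). \qed

\app{A5. Proof of Theorem \ref{thm:main}.}
Let $V_{\alpha gl}$ be the statistic multiplying $\fh_{\alpha,g(l)}$ in (\ref{mseest}), and put $\mathcal R_g=\prod_{l=1}^L(I-P_{g(l)})$.
Telescoping gives $\sum_lV_{\alpha gl}=V_\alpha-\mathcal R_gV_\alpha$.
Hence
\begin{equation}\label{three}
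\mse_i=U(\vt)-\frac1G\sum_{g,\alpha}f_\alpha(\vt)\,\mathcal R_gV_\alpha+\frac1G\sum_{g,l,\alpha}\{\fh_{\alpha,g(l)}-f_\alpha(\vt)\}V_{\alpha gl}.
\end{equation}
The two factors in each term of the last sum are independent.

The $V_\alpha$ from $U_1$ are monomials of degree at most two in $(\psi(0),\ell)$.
Those from $U_2$ are $\omega(y_i)(\psi+\psi_0)(y_i)$ and derivatives of $\omega$, of order zero or more, at points $y_i^\circ$, possibly multiplied by some $y_{ij}$.
Here each coordinate of $y_i^\circ$ is a coordinate of $y_i$.

{\it Step 1: limits of the $V_\alpha$.}
Let $\lambda=\lambda_i(\phi)$ and $a_0=(c_i-X_i'\lambda)'\beta$.
Let $V_\alpha^0$ be the value of $V_\alpha$ at $\psi(0)=a_0$, $\ell=\lambda$ and $\omega=0$.
We claim that, for any product $P$ of at most $L$ operators $P_g$,
\begin{equation}\label{Vlim}
E|PV_\alpha-V_\alpha^0|\to0,
\end{equation}
and that the left side is $O(h)$ under bounded fourth moments.

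After $P$ is applied, $\psi(0)$ and $\ell$ are computed from a vector $y^*$ as in A1, with $y_i^*=0$.
We have $\psi(0)=\{c_i-X_i'\lambda_i(\phih(y^*))\}'\beh(y^*)$.
The difference $\ell-\lambda_i(\phih(y^*))$ is bounded by Lemma \ref{lem:der} and is $O(h^2)$ in $L^1$ by (\ref{local}), so it is $O(h)$ in $L^2$.
By A1, $\|\psi(0)-a_0\|_2+\|\ell-\lambda\|_2$ tends to zero, and it is $O(h)$ under bounded fourth moments.
This settles the terms from $U_1$.

Put $Y_0=1+|y_i|$.
Since $\omega(0)=0$ and $\nabla\omega(0)=0$, Lemma \ref{lem:der} bounds $\omega$ and each of its derivatives at $y_i^\circ$ by $CY_0\min(1,hY_0)$.
The terms from $U_2$ are therefore at most $C(1+|\psi(0)|)Y_0^2\min(1,hY_0)$.
As $\psi(0)$ is independent of $y_i$, the mean of this bound tends to zero, and it is $O(h)$ under bounded third moments.
The claim follows, and with it
\begin{equation}\label{Vgl}
E\big|V_{\alpha gl}-1_{\{l=1\}}V_\alpha^0\big|\to0,
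\end{equation}
again at the rate $O(h)$ under bounded fourth moments.

{\it Step 2: the middle term of (\ref{three}).}
Each $V_\alpha$ is a product of two factors taken from $1$, $y_{ij}$, $\psi(0)$, $\ell_j$, $(\psi+\psi_0)(y_i)$ and the derivatives of $\omega$ just described.
By Lemma \ref{lem:der} and $|\muh_i|\le C|y|$, the derivative of order $l\ge0$ of such a factor with respect to the clusters $k\ne i$ has norm at most $Ch^{l-1}(1+h|y|)$.
The corresponding derivative of $V_\alpha$ has norm at most $Ch^{l-2}(1+h|y|)^2$.

Let $y_{(l)}$ be the vector of responses in $A_{g(l)}$.
In $\mathcal R_gV_\alpha$, write the differences with $h|y_{(l)}|\le1$ as the integral of a mixed derivative, and bound the other differences by the triangle inequality.
All points involved have norm at most $|y|$, so
$$
|\mathcal R_gV_\alpha|\le Cm\Big(1+\frac1m\sum_k|y_k|^2\Big)\prod_{l=1}^L\min(1,h|y_{(l)}|).
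$$
The $y_{(l)}$ are independent, $E|y_{(l)}|=O(K^{3/2})$, and each $y_k$ belongs to at most one of them.
Since $L-1=\nu(s+1)+1$,
\begin{equation}\label{mid}
E|\mathcal R_gV_\alpha|\le Cm\,(hK^{3/2})^{L-1}=o(m^{1-\nu(s+1)/2}).
\end{equation}
This is both $o(m^{1-\nu r/2})$ and $o(h)$.

{\it Step 3: proof of (i) and (ii).}
By independence, (\ref{Vgl}) and Theorem \ref{thm:par}, the last term of (\ref{three}) has negligible mean and tends to zero in $L^1$.
Together with (\ref{mid}) and Theorem \ref{thm:mse}, this proves (i).
By (\ref{Vlim}), $U(\vt)-R_{1i}(\phi)\to0$ in $L^1$.
The remainder in Theorem \ref{thm:mse} tends to zero in all cases, so $\MSE_i-R_{1i}(\phi)\to0$, and (ii) follows.

{\it Step 4: proof of (iii).}
By (\ref{local}), $\nabla^2\psi(0)=O_p(h^2)$, and the higher derivatives of $\psi$ are $O(h^2)$ everywhere.
Hence $U_2(\vt)=O_p(h^2)$.
Moreover, by Step 1,
$$
U_1(\vt)-R_{1i}(\phi)=\{\psi(0)-a_0+(\ell-\lambda)'X_i\beta\}^2+(\ell-\lambda)'\Sigma_i(\phi)(\ell-\lambda)=O_p(h^2).
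$$
In the last term of (\ref{three}), replacing $V_{\alpha gl}$ by $1_{\{l=1\}}V_\alpha^0$ costs $o(1)O(h)$ in $L^1$, by independence.
Let $R^*(x)=\sum_\alpha f_\alpha(x)V_\alpha^0$, a function to which only $U_1$ contributes.
Then (\ref{lin}) and (\ref{mid}) give
$$
\mse_i=R_{1i}(\phi)+\nabla_\beta R^*(\theta)(\beh_{\rm OLS}-\beta)+\nabla_\phi R^*(\theta)(\phih-\phi)+o_p(h).
$$
Now $R^*(x)$ is the MSE, under the parameter $x$, of the linear predictor $a_0+\lambda'y_i$.
So $R^*(x)\ge R_{1i}(x_\phi)$ for $x$ near $\theta$, with equality at $\theta$.
It follows that $\nabla_\beta R^*(\theta)=0$ and $\nabla_\phi R^*(\theta)=\nabla R_{1i}(\phi)$.
Since $\phih-\phi=O_p(h)$, we obtain (iii). \qed

\app{A6. Proof of Theorem \ref{thm:low}.}
Fix a point $\vt$ with normal moments, and let the $e_{kj}$ with $k\ne i$ be standard normal.
We vary only the laws in cluster $i$, keeping their first $s$ moments fixed.
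Put $\sigma_{i0}=\tau$ and $\pi=\delta_m^{1/n}m^{-r/2}$.

{\it Step 1: base laws.}
Let $J$ be integer valued with $P(J=j)=\pi2^{-|j|}$ for $j\ne0$.
For a step $\varsigma\in(0,1]$, let the base law of $e_{ia}$, $a=0,\ldots,n$, be that of
$$
e_a^0+\varsigma\sqrt m\,J/\sigma_{ia},
$$
where $e_a^0$ is independent of $J$.
The second summand has bounded absolute moment of order $r$, and its absolute moments of orders $1,\ldots,s$ tend to zero.
The sum therefore has exactly the first $s$ standard normal moments for a suitable choice of the first $s$ moments of $e_a^0$, and this choice tends to the normal one.
It is realized by adding to the normal density a polynomial of degree at most $s$, restricted to $[-1,1]$, with coefficients tending to zero.

We choose $C_0$ and $\varrho$ so that (A4) holds for every law dominated by twice a base law, for all $\varsigma\le1$ and all large $m$.
This is possible because $E|\sqrt mJ|^r$ is bounded and $E|\sqrt mJ|^s\to0$.
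Suppose that the theorem fails for this choice.
Then, along a subsequence, there are statistics $T_m$ whose maximal absolute bias $\mathsf b_m$ is $o(m\pi^n)$.

{\it Step 2: a nonzero finite difference.}
For $u\in\mathbb R^n$, put
$$
\Psi_m(u)=\lambda_i\big(\Phi\{F(\phi)+(m/N)Q_i(u)\}\big)'u .
$$
These functions have bounded derivatives of each positive order, and each agrees with a linear function outside a fixed ball.
Along a further subsequence they converge to a smooth $\Psi$ with the same properties.
For small $t$,
$$
\Psi_m(t\one)=t\,\frac{x\sum_j\sigma_{ij}^{-2}}{1+x\sum_j\sigma_{ij}^{-2}},\qquad x=\tau^2+\frac{mn}Nt^2 ,
$$
where the sums run over $j=1,\ldots,n$.
The constants here are bounded away from zero and infinity, so $\Psi$ is not linear.
Hence $u_n\Psi(u)$ is a quadratic polynomial plus a nonzero smooth function of compact support.

The operator $(\partial_+\partial_1\cdots\partial_n)^{s+1}$ annihilates the polynomial.
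It does not annihilate the second summand, as the Fourier transform shows.
Let $\mathsf D_0,\mathsf D_1,\ldots,\mathsf D_n$ be the forward differences with step $\varsigma$ along $\one$ and along the $n$ coordinate directions.
For a small $\varsigma$ and a suitable $u^*\in\varsigma\mathbb Z^n$, the functional
$$
\mathcal M\varphi=\{(\mathsf D_0\mathsf D_1\cdots\mathsf D_n)^{s+1}\varphi\}(u^*)
$$
satisfies $\mathcal M(u_n\Psi)\ne0$.
We fix this $\varsigma$ and $u^*$.

{\it Step 3: shifting the latent variables.}
For $t=(t_0,\ldots,t_n)\in\varsigma\mathbb Z^{n+1}$, draw the data from the base laws, and add $\sqrt m\,t_0$ to $v_i$ and $\sqrt m\,t_j$ to $\ep_{ij}$.
Let $\mathcal E(t)$ be the resulting mean of $T_m$ minus the squared prediction error.
It is finite, because each shifted law is dominated by a multiple of the base law.
The data change only by the addition of $\sqrt m\,u$ to $y_i$, where $u_j=t_0+t_j$.
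Denote the shifted data by $y^u$.
Expanding the square gives
\begin{equation}\label{E}
\mathcal E(t)=\mathsf q_m(u)+2m\,t_0\widetilde\Psi_m(u)-mt_0^2,\qquad \widetilde\Psi_m(u)=hE[\muh_i(y^u)-\mu_i],
\end{equation}
for some function $\mathsf q_m$, where $\mu_i$ is the unshifted target.
For fixed $u$, A1 and the bounds in A3 give
$$
S(y^u)=F(\phi)+(m/N)Q_i(u)+o_p(1),\qquad h\muh_i(y^u)=\lambda_i(\phih(y^u))'u+O(hY).
$$
By bounded convergence, $\widetilde\Psi_m(u)\to\Psi(u)$.

{\it Step 4: perturbing the laws.}
Let $\mathsf n$ be the signed measure on $\mathbb Z$ that takes the $(s+1)$-th difference at a fixed point.
It annihilates polynomials of degree at most $s$.
The law $\mathsf p$ of $J$ satisfies $\pi2^{-|j|}\le\mathsf p(j)\le2^{-|j|}$ for all $j$, so $|\mathsf p*\mathsf n|\le C\pi^{-1}\mathsf p$.
For a small $c$, the measures $\mathsf p\pm c\pi\,\mathsf p*\mathsf n$ are therefore probability laws.
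They are dominated by $2\mathsf p$ and have the same first $s$ moments as $\mathsf p$.

Use such laws in place of $\mathsf p$ for $n$ of the $n+1$ variables $e_{i0},\ldots,e_{in}$.
All $2^n$ choices of signs give models in $\mathcal C_m$.
The bias of $T_m$ is linear in each law, and we add the $2^n$ biases, each multiplied by the product of its signs.
The result is $(2c\pi)^n$ times the mixed difference of $\mathcal E$ of order $s+1$ in each of the $n$ chosen variables.
So this mixed difference is $O(\mathsf b_m\pi^{-n})=o(m)$ at any fixed lattice point where the remaining variable is zero.

First leave out $t_0$.
Then $\mathcal E=\mathsf q_m(u)$, and the differences are $\mathsf D_1,\ldots,\mathsf D_n$.
Applying $\mathsf D_0^{s+1}$, a finite combination of translations, gives $\mathcal M\mathsf q_m=o(m)$.
Next leave out $t_n$.
Then $t_0=u_n$, and the differences are $\mathsf D_0,\ldots,\mathsf D_{n-1}$.
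Applying $\mathsf D_n^{s+1}$ and using (\ref{E}) gives
$$
\mathcal M\big(\mathsf q_m+2m\,u_n\widetilde\Psi_m-mu_n^2\big)=o(m).
$$
Since $\mathcal Mu_n^2=0$, subtraction yields $\mathcal M(u_n\widetilde\Psi_m)\to0$.
This contradicts Steps 2 and 3. \qed

\medskip
Step 2 uses the cutoff in $\Phi$ to treat all designs at once, but the cutoff is not the source of the obstruction.
If all $n_k=2$ and the errors have a common variance $\sigma^2$, then near the origin, where $\Phi=F^{-1}$,
$$
\Psi(u)=\frac{(u_1+u_2)(\tau^2+u_1u_2)}{\sigma^2+2\tau^2+(u_1+u_2)^2/2}.
$$
Each of $\partial_+$, $\partial_1$ and $\partial_2$ raises the order of the complex poles of $u_2\Psi$.
Hence $u^*$ can be taken in this region.

\end{document}
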